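# An Exponential Lower Bound for DPLL-Style #XSAT Algorithms with Resolution and Affine Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic algorithms that use cancellation now count the models of exact satisfiability formulae (#XSAT) in subexponential time. We prove, unconditionally, that a broad class of subtraction-free DPLL-style algorithms cannot. These algorithms may branch on any condition, split a formula into components, merge common literals, and discard unsatisfiable subproblems for free. They may also make any invertible affine change of variables over the reals, which includes resolution, and reuse any earlier subproblem up to such a change. For some $\varepsilon>0$ and every large $n$, a randomized construction gives a formula with $n$ variables and $O(n)$ clauses of length three on which every such algorithm needs $2^{\varepsilon n}$ steps.

## Introduction

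Much of the work on exact algorithms has followed one plan: add a reduction rule to a DPLL-style algorithm, refine the branching, and lower the constant in a bound $O(c^n)$. The Exponential Time Hypothesis predicted that $c$ could never approach 1. The recent subexponential algorithms for #3-SAT (OpenAI 2026; Anthropic 2026; see also Gaspers 2026) remove that reason. It is therefore natural to ask whether better reduction rules, together with caching, could reach subexponential time as well.

#XSAT is a strong candidate for such an improvement. Each clause is a linear equation, so variables can be eliminated without changing the number of models. Zhou and Yin (2011) observed that the XSAT resolution rules of Byskov et al. (2005) are valid for counting, unlike resolution for SAT. With these rules and their common literals principle they lowered the bound $O(1.2190^n)$ of Dahllöf et al. (2004) to $O(1.1995^n)$. Hoi et al. (2020) obtained $O(1.1120^n)$ for clauses of length three. Chen et al. (2026) obtained $2^{O(n\log\log n/\sqrt{\log n})}$ from the new algebraic counters, which rely on cancellation.

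Lower bounds for model counters usually turn a run into a decomposable circuit (Huang and Darwiche 2007; Beame et al. 2017). Bounds of the form $2^{\Omega(n)}$ are known for these circuits (Bova et al. 2016) and for monotone arithmetic circuits (Raz and Yehudayoff 2011). They do not settle our question. After resolution, one cached formula may stand for many different sets of original assignments. The same happens when a cache recognizes formulae up to symmetry (Kitching and Bacchus 2007; van Bremen et al. 2021). Theorem 9 gives formulae that are exponentially hard for monotone circuits and take linearly many steps with such reuse.

This paper proves a $2^{\Omega(n)}$ lower bound that survives every invertible real affine change of variables, whether or not it can be found efficiently (Theorem 8). We know of no earlier exponential bound for this model. The main step is to construct a linear-size formula whose models are *affinely rigid*: an affine isomorphism between two sets of its models moves only an exponentially small fraction of all the models. The bound applies to the rules of Figure 1. These exclude subtraction and the general deletion of nonlinearly defined variables. The constant in the exponent is very small, and the proof does not depend on the subexponential algorithms.

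## Problem Definitions

A *model* of an XSAT formula $F$ is an assignment that makes exactly one literal of each clause true. We regard the set $\mathrm{Mod}(F)$ of models as a subset of $\{0,1\}^n\subset\mathbb R^n$.

A bijection between two finite subsets of real spaces is an *affine isomorphism* if both it and its inverse are restrictions of affine maps. The spaces may have different dimensions. An *embedding* is an affine isomorphism onto a subset. Taking logarithms shows that affine isomorphisms are exactly the bijections that preserve, in both directions, the positive weights of product form $c\prod_i z_i^{x_i}$. They are thus the natural changes of variables for counting with literal weights.

A set $X$ is *Sidon* if $a+b=a'+b'$ with $a,b,a',b'\in X$ implies $a\in\{a',b'\}$. It is *$\rho$-rigid* if every affine isomorphism between two subsets of $X$ moves at most $\rho$ points.

We write $d$ for Hamming distance. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

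**Estimating the Running Time**

With caching, a branching tree becomes a directed acyclic graph. We record the model set of each satisfiable subproblem once. A *derivation* of length $t$ is a sequence $X_1,\dots,X_t$ of nonempty finite subsets of real spaces, each obtained from earlier sets, its *premises*, by a rule in Figure 1. A set may be used as a premise any number of times.

---

1. **Leaf.** $X_i$ is a single point.
2. **Branching.** $X_i=X_j\cup X_l$.
3. **Components.** $X_i=X_j+X_l=\{a+b:a\in X_j,\ b\in X_l\}$.
4. **Substitution.** $X_i$ is affinely isomorphic to $X_j$.
5. **Contraction.** $X_i=\{(x,g):x\in X_j,\ g\in G_{x_1}\}$. Here the coordinate $x_1$ takes exactly the values 0 and 1 on $X_j$, and $G_0,G_1$ are earlier sets in a common space.

Figure 1: Derivation rules

---

The following criterion extends the Sidon-set method for monotone circuits (Schnorr 1976; Gashkov and Sergeev 2012).

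**Theorem 1.** Let $X$ be Sidon and $\rho$-rigid, with $\rho\ge1$. If a derivation of length $t$ ends in a set $X_t\subseteq X$, then $|X_t|\le2\rho t$.

Proof. Discard the sets that are not used in deriving $X_t$. Every premise embeds in its conclusion. This is immediate for rules 2–4. For rule 5, choose $g_0\in G_0$ and $g_1\in G_1$. Then $x\mapsto(x,(1-x_1)g_0+x_1g_1)$ embeds $X_j$, and fixing a point $x$ with $x_1=b$ embeds $G_b$. We can therefore fix an embedding $\phi_i:X_i\to X$ for every $i$, with $\phi_t$ the inclusion. In particular, every $X_i$ is Sidon.

If a Sidon set contains a sum $P+Q$, then $P$ or $Q$ is a single point, because
$$(p+q)+(p'+q')=(p+q')+(p'+q).$$
Hence in rule 3 the conclusion is a translate of a premise. In rule 5 the conclusion is the union of the two products $\{x\in X_j:x_1=b\}\times G_b$, and one factor of each product is a point. So every set other than a leaf is a union of at most two pieces, each of which embeds in a premise.

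Let $\iota:Z\to X_j$ be such an embedding of a piece $Z\subseteq X_i$. The map $\phi_i(z)\mapsto\phi_j(\iota(z))$ is an affine isomorphism between subsets of $X$. It moves at most $\rho$ points, so at most $\rho$ points of $\phi_i(Z)$ lie outside $\phi_j(X_j)$. Each $\phi_i(X_i)$ therefore adds at most $2\rho$ points to the union of the earlier images. □

## Reduction Principles

We next check that derivations capture the usual operations of a #XSAT algorithm.

**Theorem 2.** Suppose one of the following operations is applied to a satisfiable formula $F$ with $n$ variables. Then $\mathrm{Mod}(F)$ can be derived in $O(n)$ steps from the model sets of the resulting satisfiable formulae.

1. Fixing a forced variable, linking two variables, applying XSAT resolution, or passing to an equivalent set of clauses.
2. Branching on any condition.
3. Splitting into two components.
4. Applying the common literals principle, or contracting a part of bounded size that is attached through one variable.
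5. Replacing $F$ by a cached formula whose model set is affinely isomorphic to that of $F$.

Proof. We take the operations in order.

Case 1: Every removed variable is an affine function of the remaining ones, so rule 4 applies. For resolution on $x$ with a clause $x\vee C$, the function is $x=1-\sum_{l\in C}l$.

Case 2: This is rule 2, with rule 4 restoring any variables removed in a branch. An unsatisfiable branch is omitted.

Case 3: Pad both model sets with zeros by rule 4, and apply rule 3.

Case 4: The common literals principle replaces a sub-clause $C$, whose variables occur only within copies of $C$, by one variable $x$. Let $G_0$ consist of the assignment making all literals of $C$ false, and let $G_1$ consist of the assignments making exactly one true. Rules 1 and 2 build these sets in $O(n)$ steps. Rule 5 restores the variables of $C$, and rule 4 removes $x=\sum_{l\in C}l$.

For a bounded part attached through $x$, let $G_b$ be its set of assignments compatible with $x=b$. In either situation, if $x$ is forced, we fix it and use Case 3.

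Case 5: This is rule 4. It includes renaming and negating variables. □

The algorithm of Zhou and Yin uses these operations and exhaustive search on formulae with at most four clauses. Such a formula has polynomially many models on the variables that occur in it. A run of their algorithm therefore gives a derivation whose length is at most the running time multiplied by a polynomial in $n$.

## Hard Formulae for #XSAT

The formulae combine a code with a random system of triples. Throughout, $h$ is sufficiently large, $\ell=3h$, and $\kappa=\lfloor\ell/60\rfloor\ge\ell/61$.

The linear part of the next construction follows Ishai et al. (2008) and Druk and Ishai (2014). The quadratic layer plays the role of an algebraic manipulation detection code (Cramer et al. 2008).

**Theorem 3.** There is an injective map $\mathbb F_2^h\to\mathbb F_2^\ell$, computed by $O(\ell)$ binary XOR and AND gates, whose image $\mathcal C$ has these properties.

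- (C1) Any $\kappa$ coordinates of a uniform word of $\mathcal C$ are independent and uniform.
- (C2) Distinct words have distance at least $\kappa$.
- (C3) For every $v\ne0$, at most $2^{-\kappa}|\mathcal C|$ words $u\in\mathcal C$ satisfy $u+v\in\mathcal C$.

Proof. Spielman (1996) gives a linear map $E:\mathbb F_2^\ell\to\mathbb F_2^L$, computed by $O(\ell)$ XOR gates, with $L=O(\ell)$, that sends every nonzero vector to a vector of weight at least $\gamma L$. Here $\gamma>0$ is a constant. Let $E_0$ be its restriction to the first $h$ input coordinates.

Take a bounded-degree bipartite expander with $L$ vertices on each side, in which any two sets of size at least $\gamma L$ on opposite sides are joined by an edge. Let $D$ be the matrix with independent uniform bits at the edges and zeros elsewhere. Put $\Lambda=E^{\mathsf T}DE_0$. Transposing an XOR circuit preserves linear size, so $\Lambda$ has an $O(\ell)$-gate circuit.

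For nonzero $\alpha$ and $w$, the bit $\alpha^{\mathsf T}\Lambda w$ is uniform, because an edge joins the supports of $E\alpha$ and $E_0w$. Hence $\Lambda w$ and $\Lambda^{\mathsf T}\alpha$ are uniform vectors. At most $2^{0.87h}$ vectors of length $\ell$ have weight at most $\ell/20$. By union bounds, both of the following hold with probability $1-o(1)$.

- Any $3\kappa$ rows of $\Lambda$ are linearly independent.
- For every $w\ne0$, the first $2h$ coordinates of $\Lambda w$ have weight at least $3\kappa$.

Write $\Lambda w=(y,y',z)$ in three blocks of length $h$. Encode $w$ as $(y,y',z+y\circ y')$, where $\circ$ is the coordinatewise product. The second property gives injectivity and (C2). The encoding applies a bijection to each triple $(y_i,y_i',z_i)$, so the first property gives (C1).

For (C3), suppose the encodings of $w$ and $w'$ differ by $v$. The first $2h$ coordinates of $v$ determine the nonzero vector $w+w'$. Write $\Lambda(w+w')=(p,p',q)$. At least $\kappa$ indices $i$ have $(p_i,p_i')\ne(0,0)$. Each imposes the nontrivial equation
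$$p_iy_i'+p_i'y_i=v_{2h+i}+q_i+p_ip_i'.$$
Any $\kappa$ of these equations hold together with probability $2^{-\kappa}$ over $w$. □

Let $\Delta\ge6000$ be a constant, to be fixed later. Choose independent uniform permutations $\sigma_1,\pi_1,\dots,\sigma_\Delta,\pi_\Delta$ of $[\ell]$. Each index $e=(\lambda,v)\in[\Delta]\times[\ell]$ defines a triple
$$(i_e,j_e,k_e)=(\sigma_\lambda(v),\pi_\lambda(v),v).$$
Discard each triple that has a repeated entry or shares two different entries with another triple. Let $\mathcal E$ be the set of remaining indices. Property (H3) below is a form of robust asymmetry, in the spirit of O'Donnell et al. (2014).

**Theorem 4.** The following hold with probability $1-o(1)$.

- (H1) At most $\sqrt\ell$ triples are discarded.
- (H2) If $I,J\subseteq[\ell]$ have size at least $\kappa$, then some $e\in\mathcal E$ has $i_e\in I$ and $j_e\in J$.
- (H3) For every choice of sets $W_1,\dots,W_\ell\subseteq[\ell]$ of size at most 24, there are no $25\ell$ pairs $(e,e')$, with all their indices distinct, that satisfy
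$$\{i_{e'},j_{e'}\}\subseteq W_{i_e}\cup W_{j_e}\cup W_{k_e}.$$

Proof. (H1) A triple has a repeated entry with probability $O(1/\ell)$. Two triples share two entries with probability $O(1/\ell)$ if their last entries agree, and $O(1/\ell^2)$ otherwise. The expected number discarded is thus $O(\Delta^2)$, and Markov's inequality applies.

(H2) Assume (H1), and remove from $I$ the first entries of the discarded triples. Both sets still have size at least $\ell/62$. For fixed sets of that size, the uniform permutation $\pi_\lambda\sigma_\lambda^{-1}$ maps no point of $I$ into $J$ with probability at most $(1-1/62)^{\ell/62}$. The union bound over all pairs of sets is $4^\ell\exp(-\Delta\ell/3844)=o(1)$.

(H3) Put $q=25\ell$. There are at most $(\ell+1)^{24\ell}$ choices of the sets $W_v$. There are at most $2^{\Delta\ell}$ choices of the set of first members $e$, and $(\Delta\ell)^q$ choices of their partners. The values $(i_e,j_e)$ can be chosen in $\ell^{2q}$ ways, and then the values $(i_{e'},j_{e'})$ in at most $72^{2q}$ ways.

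Any $m$ prescribed values of a uniform permutation occur with probability at most $(\ell-m)!/\ell!\le(3/\ell)^m$. We have prescribed $4q$ values. The total probability is therefore at most
$$2^{O(\Delta\ell)}\ell^{24\ell+q+2q-4q}=2^{O(\Delta\ell)}\ell^{-\ell}=o(1).\qquad\square$$

Fix a code and triples with these properties. Figure 2 defines the formula $F_h$.

---

1. Take the circuit of Theorem 3, with inputs $w_1,\dots,w_h$ and outputs $u_1,\dots,u_\ell$.
2. For each $e\in\mathcal E$, add gates computing $u_{i_e}\oplus u_{j_e}$ and $(u_{i_e}\oplus u_{j_e})\oplus u_{k_e}$.
3. For each gate with inputs $a,b$, introduce four variables and the clauses
$$(p_{10}\vee p_{11}\vee\neg a),\qquad(p_{00}\vee p_{01}\vee a),\qquad(p_{01}\vee p_{11}\vee\neg b).$$
4. The output of an AND gate is $p_{11}$. The output of an XOR gate is a new variable $o$, with the clause $(p_{01}\vee p_{10}\vee\neg o)$.

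Figure 2: The formula $F_h$

---

The clauses force $p_{\alpha\beta}$ to be the indicator of $(a,b)=(\alpha,\beta)$. So the set $X=\mathrm{Mod}(F_h)$ has exactly one point for each word of $\mathcal C$.

**Theorem 5.** The set $X$ is Sidon.

Proof. Suppose $a+b=a'+b'$ with $a\ne a'$ and $a\ne b'$. All coordinates are 0 or 1, so there is no coordinate in which both $a'$ and $b'$ differ from $a$.

Let $I$ and $J$ be the sets of code positions in which $a'$ and $b'$, respectively, differ from $a$. They are disjoint, and both have size at least $\kappa$ by (C2). By (H2), some $e\in\mathcal E$ has $i_e\in I$ and $j_e\in J$. Then both $a'$ and $b'$ differ from $a$ in the variable $u_{i_e}\oplus u_{j_e}$, a contradiction. □

**Test Functions**

We use the signs $s_v=1-2u_v$ and identify a model with its word $s$. Let $\mu$ be the uniform distribution on the whole cube $\{\pm1\}^\ell$. We need three known facts.

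- **Transportation** (Marton 1986). A distribution on $\{\pm1\}^m$ whose relative entropy from the uniform distribution is $R$ nats can be coupled with the uniform distribution at expected Hamming distance at most $\sqrt{mR/2}$.
- **Hypercontractivity** (see O'Donnell 2014). If $f$ has degree at most 3 and $p\ge2$, then $\|f\|_p\le(p-1)^{3/2}\|f\|_2$ under $\mu$.
- **Almost Boolean functions** (Kindler and Safra 2002; Dinur et al. 2019). For every real $f$ of degree at most 3 there is a $\pm1$-valued $g$ of degree at most 3 with
$$\mathbb E_\mu(f-g)^2\le C\,\mathbb E_\mu(|f|-1)^2,$$
where $C$ is absolute. Such a $g$ depends on at most 12 coordinates (Nisan and Szegedy 1994), and its Fourier coefficients are multiples of $1/4$ (see O'Donnell 2014).

Each $e\in\mathcal E$ has two *features*, $s_{i_e}s_{j_e}$ and $s_{i_e}s_{j_e}s_{k_e}$. Let $\chi(s)\in\{\pm1\}^N$ list all the features, where $N=2|\mathcal E|\le2\Delta\ell$. They are distinct monomials, and each coordinate occurs in at most $6\Delta$ of them. Thus
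$$\mathbb E_\mu\chi\chi^{\mathsf T}=I,\qquad\|\chi(s)\|^2=N,\qquad\|\chi(s)-\chi(\tilde s)\|^2\le24\Delta\,d(s,\tilde s).\tag{1}$$

Partition $[\ell]$ into at most 7000 parts of size at most $\kappa/100$. For a set $\alpha$ of at most three parts, let $\chi^\alpha$ keep the features whose variables meet exactly those parts, with zeros elsewhere. Then $\chi=\sum_\alpha\chi^\alpha$, and the number of terms is bounded by an absolute constant.

Given an $N\times N$ matrix $A$ with $\|A\|\le1$, put $f=A\chi$ and $f^\alpha=A\chi^\alpha$. Obtain $\bar f^\alpha$ by clipping each entry of $f^\alpha$ to $[-\Delta,\Delta]$, and put $\bar f=\sum_\alpha\bar f^\alpha$.

The next theorem shows that certain functions cannot distinguish a large set of models from the whole cube.

**Theorem 6.** For each $\Delta$ there is a $\delta\in(0,1/200]$, independent of $\ell$, with the following property. If $\nu$ is uniform on at least $2^{-\delta\ell}|X|$ models, then $|\mathbb E_\nu\Psi-\mathbb E_\mu\Psi|\le\ell$ for each of these functions $\Psi$.

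- (a) $\chi^{\mathsf T}B\chi$, where $\|B\|\le300$.
- (b) $\|f^\alpha-\bar f^\alpha\|^2$, for any $A$ and $\alpha$ as above.
- (c) $\sum_r\bar f_r^{\,p}$, for any $A$ as above and $p\in\{2,4,6\}$.
- (d) A sum of 0/1-valued functions of at most 100 coordinates each, in which each coordinate affects at most $2000\Delta^2$ terms.

Proof. We first show that, for some $K$ depending only on $\Delta$, each $\Psi$ is a sum of at most $K$ functions $\Phi$ that depend on at most 100 parts and satisfy
$$|\Phi(s)-\Phi(\tilde s)|\le K\sqrt{\ell\,d(s,\tilde s)}.\tag{2}$$

Case (a): Expand into the terms $(\chi^\alpha)^{\mathsf T}B\chi^\beta$ and use (1).

Case (b): The function depends on at most three parts. The vector $f^\alpha-\bar f^\alpha$ has norm at most $\sqrt N$ and is a 1-Lipschitz function of $\chi$. Again (1) gives (2).

Case (c): Expand into the terms $\sum_r\bar f_r^{\alpha_1}\cdots\bar f_r^{\alpha_p}$. Each depends on at most 18 parts and changes by at most $6\Delta^5\sqrt N\,\|\chi(s)-\chi(\tilde s)\|$.

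Case (d): Group the terms by the parts they use, and note that $d\le\sqrt{\ell d}$.

Each $\Phi$ depends on at most $\kappa$ coordinates. By (C1), the marginal of $\nu$ on these coordinates has density at most $2^{\delta\ell}$ relative to the uniform distribution. Transportation gives a coupling with expected distance at most $\sqrt\delta\,\ell$. By (2) and Jensen's inequality, the two expectations of $\Phi$ differ by at most $K\delta^{1/4}\ell$. It suffices to take $\delta=\min(K^{-8},1/200)$. □

## Lower Bound for #XSAT

We now prove rigidity. Up to affine combinations, the features far outnumber the other variables of $F_h$. This forces an affine isomorphism to act almost orthogonally on the features. Since it preserves Boolean values, it must act almost locally. The random triples then leave only approximate translations of the code, which (C3) excludes.

**Theorem 7.** If $\Delta$ is a sufficiently large constant and $\delta$ is given by Theorem 6, then $X$ is $2^{-\delta\ell}|X|$-rigid for all large $\ell$.

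Proof. Suppose not. Restricting an isomorphism to the points it moves gives an affine isomorphism $\psi:Y\to Y'$ without fixed points, where $Y,Y'\subseteq X$ and $|Y|\ge2^{-\delta\ell}|X|$. Let $\nu$ be uniform on $Y$, and write $s'=\psi(s)$ and $\chi'=\chi(s')$. Theorem 6 applies to both $s$ and $s'$. In this proof, all constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\Delta$.

*Step 1: There is a matrix $A$ with $\|A\|\le1$ and*
$$\mathbb E_\nu\|\chi'-A\chi\|^2=O(\ell).\tag{3}$$

Let $\mathcal J\subseteq L^2(\nu)$ be the span of the constant function and the variables that encode the circuit of Theorem 3. Its dimension is $O(\ell)$. The variables added for a triple $(i,j,k)$ are linear combinations of
$$1,\quad s_i,\quad s_j,\quad s_k,\quad s_is_j,\quad s_is_js_k.$$
Conversely, every feature is an affine function of a variable. Since $\psi$ is affine, each $\chi'_r$ lies in $\mathcal J+\mathrm{span}(\chi_1,\dots,\chi_N)$.

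Define $U,U':\mathbb R^N\to L^2(\nu)$ by $Ua=\langle a,\chi\rangle$ and $U'a=\langle a,\chi'\rangle$. Put $\Sigma=U^*U=\mathbb E_\nu\chi\chi^{\mathsf T}$. Theorem 6(a), with $B=\mathrm{sign}(\Sigma-I)$, shows that the eigenvalues of $\Sigma$ satisfy $\sum_r|\lambda_r-1|\le\ell$.

As $|Y|\ge N$, there is a polar decomposition $U=V\Sigma^{1/2}$ with $V$ an isometry. Then
$$\|U-V\|_F^2=\sum_r(\sqrt{\lambda_r}-1)^2\le\ell.$$
In the same way there is an isometry $V'$ with $\|U'-V'\|_F^2\le\ell$.

Let $\Pi=VV^*$, and let $\Pi'$ be the orthogonal projection onto $\mathcal J+\mathrm{range}(V)$. We have $\Pi'U'=U'$, and $\Pi'-\Pi$ is a projection of rank $O(\ell)$. Therefore
$$\|(I-\Pi)V'\|_F\le\|(I-\Pi')(V'-U')\|_F+\|(\Pi'-\Pi)V'\|_F=O(\sqrt\ell).$$
Set $A^{\mathsf T}=V^*V'$. Then $\|A\|\le1$, and
$$U'-UA^{\mathsf T}=(U'-V')+(I-\Pi)V'+(V-U)A^{\mathsf T}$$
has Frobenius norm $O(\sqrt\ell)$. This proves (3).

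*Step 2: The entries of $f=A\chi$ are almost Boolean on the whole cube.*

Each $f_r^\alpha$ has degree at most 3 and norm at most 1 in $L^2(\mu)$. Hypercontractivity gives
$$\mathbb E_\mu(f_r^\alpha-\bar f_r^\alpha)^2\le\Delta^{-2}\,\mathbb E_\mu(f_r^\alpha)^4=O(\Delta^{-2}),\qquad\mathbb E_\mu\bar f_r^{\,6}=O(1).$$
By Theorem 6(b), $\mathbb E\|f-\bar f\|^2=O(\ell)$ under both $\mu$ and $\nu$. With (3), this gives $\mathbb E_\nu\|\chi'-\bar f\|^2=O(\ell)$. By Theorem 6(c), $\mathbb E_\nu\sum_r\bar f_r^{\,6}=O(\Delta\ell)$.

Since $\chi'_r=\pm1$, we have
$$(\bar f_r^{\,2}-1)^2\le|\bar f_r-\chi'_r|\,(|\bar f_r|+1)^3.$$
The Cauchy–Schwarz inequality now gives $\mathbb E_\nu\sum_r(\bar f_r^{\,2}-1)^2=O(\sqrt\Delta\,\ell)$. Theorem 6(c) transfers this bound to $\mu$. Using $(|y|-1)^2\le(y^2-1)^2$ and replacing $\bar f$ by $f$, we obtain
$$\sum_r\mathbb E_\mu(|f_r|-1)^2=O(\sqrt\Delta\,\ell).$$
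Hence there are $\pm1$-valued functions $g_r$ of degree at most 3 with
$$\sum_r\mathbb E_\mu(f_r-g_r)^2=O(\sqrt\Delta\,\ell).\tag{4}$$

*Step 3: Most features of $s'$ are almost local functions of $s$.*

Call a row $r$ *good* if $\mathbb E_\mu(f_r-g_r)^2\le1/64$. By (4), all but $O(\sqrt\Delta\,\ell)$ rows are good.

If a monomial occurs in a good $g_r$, its coefficient has absolute value at least $1/4$. Its coefficient in $f_r$ then has absolute value at least $1/8$, so the monomial is a feature. The columns of $A$ have norm at most 1. Consequently each feature occurs in at most 64 good functions $g_r$.

The coefficient matrix of the good $g_r$ has absolute row sums at most 4 and absolute column sums at most 64, so its norm is at most 16. Thus $\sum_{r\text{ good}}(f_r-g_r)^2$ is a quadratic form in $\chi$ of norm at most $17^2$. Theorem 6(a), together with (3) and (4), yields
$$\sum_{r\text{ good}}\Pr_\nu[\chi'_r\ne g_r]=O(\sqrt\Delta\,\ell).\tag{5}$$

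*Step 4: Most of these local functions fit together exactly.*

Call $e\in\mathcal E$ *good* if both of its rows are good. Write $g_e$ and $g_e^+$ for the functions of its quadratic and cubic rows. For good $e$, define
$$\eta_e=\Pr_\nu\big[s'_{i_e}s'_{j_e}\ne g_e\ \text{ or }\ s'_{i_e}s'_{j_e}s'_{k_e}\ne g_e^+\big].$$
Put $\eta_e=1$ for every other index, including the discarded ones. By (5) and (H1), $\sum_e\eta_e=O(\sqrt\Delta\,\ell)$.

For each $v$, choose an index $e$ of least $\eta_e$ among the $\Delta$ indices with $k_e=v$. Set $G_v=g_eg_e^+$ if this $e$ is good, and $G_v=1$ otherwise. Then $G_v$ depends on at most 24 coordinates, and $\Pr_\nu[s'_v\ne G_v]\le\eta_e$. Therefore
$$\sum_v\Pr_\nu[s'_v\ne G_v]=O(\ell/\sqrt\Delta).\tag{6}$$

For good $e$, let $D_e(s)$ be the indicator that at least one of the equations
$$G_{i_e}G_{j_e}=g_e,\qquad G_{i_e}G_{j_e}G_{k_e}=g_e^+\tag{7}$$
fails at $s$. Each $v$ occurs in at most $3\Delta$ triples, so (5) and (6) give $\sum_e\mathbb E_\nu D_e=O(\sqrt\Delta\,\ell)$.

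Each $D_e$ depends on at most 96 coordinates. A coordinate affects at most $6\Delta\cdot64$ good rows, and hence at most $384\Delta(3\Delta+1)$ of the $D_e$. By Theorem 6(d), $\sum_e\mathbb E_\mu D_e=O(\sqrt\Delta\,\ell)$.

If $D_e$ is not identically zero, then $\mathbb E_\mu D_e\ge2^{-96}$. So all but $O(\sqrt\Delta\,\ell)$ indices are *exact*, meaning that they are good and (7) holds on the whole cube.

*Step 5: Most $G_v$ are equal to $\pm s_v$.*

Call an exact index $e$ *foreign* if $g_e$ or $g_e^+$ contains a feature of some $e'\ne e$. For each foreign $e$, draw one such arrow $e\to e'$. By Step 3, each index receives at most 128 arrows. A greedy choice therefore gives disjoint arrows for at least a $1/257$ fraction of the foreign indices.

Let $W_v$ be the set of coordinates on which $G_v$ depends. By (7), every arrow satisfies the inclusion in (H3). Hence only $O(\ell)$ indices are foreign.

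Let $e$ be exact and not foreign. Then $g_e$ and $g_e^+$ are $\pm1$-valued linear combinations of the two features of $e$. These features are independent signs, so each function is one of the features, up to sign. The two functions cannot use the same feature, since a column of $A$ would then have two entries of absolute value at least $7/8$. By (7),
$$G_{k_e}=g_eg_e^+=\pm s_{k_e}.$$
Each $v$ is the last entry of $\Delta$ triples. So $G_v=\pm s_v$ for all but $O(\ell/\sqrt\Delta)$ values of $v$.

*Step 6: The contradiction.*

By Step 5 and (6), there is a fixed sign vector $\theta$ with
$$\mathbb E_\nu\,d(s',\theta\circ s)=O(\ell/\sqrt\Delta).$$
Fix $\Delta$ so that the right side is at most $\ell/4000$. For at least half of the models in $Y$, the difference $u+u'\in\mathbb F_2^\ell$ of the two codewords then lies in one fixed Hamming ball of radius $\ell/2000$.

This ball has at most $2^{0.0063\ell}$ points. The difference is never zero, because $\psi$ has no fixed point. By (C3),
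$$|Y|/2\le2^{0.0063\ell-\kappa}|X|\le2^{-\ell/100}|X|.$$
For large $\ell$ this contradicts $|Y|\ge2^{-\ell/200}|X|$. □

**Theorem 8.** There is an $\varepsilon>0$ such that, for every large $n$, some satisfiable XSAT formula $F$ with $n$ variables and $O(n)$ clauses of length three has the following property. Every derivation of a set $Z\subseteq\mathrm{Mod}(F)$ has length at least
$$2^{\varepsilon n}\,\frac{|Z|}{|\mathrm{Mod}(F)|}.$$
In particular, an algorithm that counts the models of $F$ by the rules of Figure 1 needs $2^{\varepsilon n}$ steps. A randomized polynomial-time construction produces such a formula with probability $1-o(1)$.

Proof. With $\Delta$ fixed, $F_h$ has at most $ch$ variables and $ch$ clauses, for a constant $c$. Take $h=\lfloor n/c\rfloor$. To reach exactly $n$ variables, repeatedly copy a clause with one of its variables replaced by a fresh variable. The fresh variable is forced to equal the old one, so the model set changes only by an affine isomorphism.

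Theorems 1, 5 and 7 show that a derivation of length $t$ satisfies
$$|Z|\le2t\cdot2^{-\delta\ell}|\mathrm{Mod}(F)|,$$
and $\ell=\Theta(n)$. The random choices in Theorems 3 and 4 can be made in polynomial time and succeed with probability $1-o(1)$. □

The theorem also applies to arithmetic circuits. Consider a monotone circuit for the polynomial $\sum_{x\in\mathrm{Mod}(F)}\prod_i z_i^{x_i}$. Allow extra gates that replace the variables of an already computed polynomial by monomials with linearly independent exponent vectors. The supports of the gates form a derivation, so the circuit has size $2^{\Omega(n)}$.

Subtraction reduces this size to $2^{o(n)}$. Indeed, Gaspers (2026, Theorem 1) shows that, for every $\beta>0$, a sum over Boolean assignments of a product of $O(n)$ bounded-arity functions can be computed with $O(2^{\beta n})$ operations in any commutative ring. We apply this in $\mathbb Z[z_1,\dots,z_n]$.

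Finally, we show that substitution adds exponential power, so lower bounds for ordinary monotone circuits do not imply Theorem 8.

**Theorem 9.** For large $h$ there is an XSAT formula of size $O(h)$ whose model set has a derivation of length $2h+1$, while every derivation of it by rules 1–3 alone has length at least $2^{h-1}$.

Proof. Apply Figure 2 to the linear encoding $w\mapsto\Lambda w$, without the quadratic layer. Every wire is now linear over $\mathbb F_2$. Flipping $w_i$ negates a fixed set of wires and permutes the four indicator variables of each gate. It is therefore an affine isomorphism of the model set. Start from the model with $w=0$. For $i=1,\dots,h$, apply this isomorphism to the current set and take the union of the two sets. This derives all $2^h$ models in $2h+1$ steps.

The model set is still Sidon, because Theorem 5 uses only (C2) and (H2). With rules 1–3 alone, all embeddings in the proof of Theorem 1 can be taken to be translations. A nonzero translation maps at most one point of a Sidon set into that set. The same proof therefore applies with $\rho=1$, and gives $2^h\le2t$. □

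## Conclusion

Branching, components, common literals, resolution and caching cannot count XSAT models in subexponential time. This remains true when resolution and caching are strengthened to arbitrary real affine isomorphisms and satisfiability tests are free. The worst-case length of a derivation is $2^{\Theta(n)}$, since listing the models gives the upper bound.

Two questions remain. The first is the best base of the exponential, for which our proof gives only a constant very slightly above 1. The second concerns the deletion of variables that are nonlinear functions of the others. This rule preserves unweighted counts and would count our formulae at once, so a lower bound that allows it needs different formulae.

## References

Anthropic. 2026. A $2^{o(n)}$ time algorithm for 3-SAT. Preprint.

Beame, P.; Li, J.; Roy, S.; and Suciu, D. 2017. Exact model counting of query expressions: limitations of propositional methods. *ACM Transactions on Database Systems* 42(1).

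Bova, S.; Capelli, F.; Mengel, S.; and Slivovsky, F. 2016. Knowledge compilation meets communication complexity. In *IJCAI*.

Byskov, J. M.; Madsen, B. A.; and Skjernaa, B. 2005. New algorithms for exact satisfiability. *Theoretical Computer Science* 332.

Chen, S.; Jiang, T.; and Zhu, Y. 2026. Subexponential-time exact-one hitting set. arXiv:2611.00994.

Cramer, R.; Dodis, Y.; Fehr, S.; Padró, C.; and Wichs, D. 2008. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. In *EUROCRYPT*.

Dahllöf, V.; Jonsson, P.; and Beigel, R. 2004. Algorithms for four variants of the exact satisfiability problem. *Theoretical Computer Science* 320.

Dinur, I.; Filmus, Y.; and Harsha, P. 2019. Analyzing Boolean functions on the biased hypercube via higher-dimensional agreement tests. In *SODA*.

Druk, E., and Ishai, Y. 2014. Linear-time encodable codes meeting the Gilbert–Varshamov bound and their cryptographic applications. In *ITCS*.

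Gashkov, S. B., and Sergeev, I. S. 2012. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics* 203(10).

Gaspers, S. 2026. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

Hoi, G.; Jain, S.; and Stephan, F. 2020. A faster exact algorithm to count X3SAT solutions. arXiv:2007.07553.

Huang, J., and Darwiche, A. 2007. The language of search. *Journal of Artificial Intelligence Research* 29.

Ishai, Y.; Kushilevitz, E.; Ostrovsky, R.; and Sahai, A. 2008. Cryptography with constant computational overhead. In *STOC*.

Kindler, G., and Safra, S. 2002. Noise-resistant Boolean functions are juntas. Manuscript.

Kitching, M., and Bacchus, F. 2007. Symmetric component caching. In *IJCAI*.

Marton, K. 1986. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32(3).

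Nisan, N., and Szegedy, M. 1994. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

O'Donnell, R.; Wright, J.; Wu, C.; and Zhou, Y. 2014. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In *SODA*.

OpenAI. 2026. The Exponential Time Hypothesis is false. Preprint.

Raz, R., and Yehudayoff, A. 2011. Multilinear formulas, maximal-partition discrepancy and mixed-sources extractors. *Journal of Computer and System Sciences* 77(1).

Schnorr, C. P. 1976. A lower bound on the number of additions in monotone computations. *Theoretical Computer Science* 2.

Spielman, D. A. 1996. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory* 42(6).

van Bremen, T.; Derkinderen, V.; Sharma, S.; Roy, S.; and Meel, K. S. 2021. Symmetric component caching for model counting on combinatorial instances. In *AAAI*.

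Zhou, J., and Yin, M. 2011. New worst-case upper bound for #XSAT. arXiv preprint.
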